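# ON GENERIC STRICT COMPLEMENTARITY IN SEMIDEFINITE FORMULATIONS OF CONVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semidefinite program with auxiliary variables is not generic, even when the problem that it models is. We ask whether the formulation can be chosen so that strict complementarity holds for generic data of the original problem. If the formulation must project onto the feasible set, the answer is no. For the nonnegative part of an $\ell_p$ ball, with rational $1<p<2$, every such formulation fails strict complementarity for every objective with entries of both signs. We determine exactly the planar semialgebraic convex bodies for which the answer is yes. Our main theorem shows that the obstruction disappears when a Euclidean ball is added to the feasible set, which only translates the optimal solutions by a known vector. In this sense, every closed semidefinite representable family of line-free feasible sets has a single exact formulation that is strictly complementary, with a unique optimal solution, for generic right-hand sides and objectives of finite optimal value. We obtain no polynomial bound on its size.

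**Keywords:** Semidefinite programming, strict complementarity, lifts of convex sets, sums of squares

**AMS Subject Classification:** 90C22, 90C25, 14P10, 52A20

## 1 Introduction

Strict complementarity is a standard hypothesis for superlinear convergence of interior-point methods [17], for local linear convergence of first-order methods [15], and for good error bounds [21, 26]. Every solvable linear program has it [10]. For semidefinite programs it is usually justified by genericity. Alizadeh, Haeberly and Overton [1] proved that it holds for almost all data. Pataki and Tunçel [22] treated arbitrary convex cones by means of a theorem of Larman [13]. It follows from the work of Drusvyatskiy and Lewis [9] that, for fixed strictly feasible constraints, a generic objective is enough.

These theorems say nothing about semidefinite programs obtained by introducing auxiliary variables, since those variables have zero cost and satisfy fixed equations. Chua and Tunçel [8] showed that strict complementarity is preserved by representations that use no auxiliary variables. When such variables are allowed, a convex problem has many formulations, and the modeller is free to choose among them. The purpose of this paper is to decide whether some choice is strictly complementary for generic data *of the original problem*.

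We first show that the feasible set can rule out every choice. For rational $1<p<2$ and a uniformly random objective direction, all semidefinite lifts of $\{x\in\mathbb R^d: x\ge0,\ \|x\|_p\le1\}$ fail strict complementarity with probability at least $1-2^{1-d}$. Their dual error bounds become arbitrarily poor as $p$ tends to $1$.

We then construct, for every closed line-free semidefinite representable set, one lift that is strictly complementary whenever the objective grows quadratically at a minimizer outside a nowhere dense set of extreme points. This settles the question positively for compact semidefinite representable sets with $C^1$ boundary. It also gives a complete answer for planar semialgebraic convex bodies: a suitable lift exists exactly when the curvature is bounded near each corner. Finally, after a ball is added to the feasible sets, it gives a generically strictly complementary formulation of every closed semidefinite representable family with line-free feasible sets (Theorem 4.4). These are existence theorems, and the formulations can be very large.

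The construction starts from the correspondence between lifts and sums of squares, due to Gouveia, Parrilo and Thomas [11] and Scheiderer [24]. It uses the moment lifts of Lasserre [14] and Helton and Nie [12]. Marshall [18] and Nie [20] obtained sum-of-squares certificates from second-order conditions, with a degree that depends on the objective. We need certificates of maximal rank, in one degree for a noncompact family of objectives. Proposition 3.1 supplies them.

## 2 Notation, Definitions and Basic Facts

We write $\mathbb S^n$ for the symmetric matrices with the trace inner product, $\mathbb S^n_+$ for the positive semidefinite cone, and $U$ for the closed Euclidean unit ball. For a convex set $C$, $\operatorname{ext}C$ is its set of extreme points, and $T_C(x)$ is the closure of $\mathbb R_+(C-x)$. A property holds for *generic* data if it holds outside a semialgebraic set of lower dimension than the data space. The letter $M$ denotes a constant whose value may change from line to line.

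**Definition 2.1** *A* lift *of a nonempty set $C\subset\mathbb R^d$ consists of a subspace $L\subset\mathbb S^n$, a matrix $B$ and a linear map $\pi$ with $C=\pi((L+B)\cap\mathbb S^n_+)$. If a lift exists, $C$ is* semidefinite representable.

Such sets are convex and semialgebraic. The class is closed under linear images, intersections, products, sums and closed conic hulls [19]. A lift is *strictly feasible* if $L+B$ contains a positive definite matrix. Any lift becomes strictly feasible when it is restricted to the range of a feasible matrix of maximal rank.

A lift turns the minimization of $\langle c,x\rangle$ over $C$ into the pair

$$(P_c)\qquad \inf\ \langle c,\pi X\rangle,\qquad X\in(L+B)\cap\mathbb S^n_+,$$

$$(D_c)\qquad \inf\ \langle S,B\rangle,\qquad S\in(L^\perp+\pi^*c)\cap\mathbb S^n_+.$$

When the optimal value is finite, we put $\ell_c(x):=\langle c,x\rangle-\inf_C\langle c,\cdot\rangle$. If the lift is also strictly feasible, then $(D_c)$ has an optimal solution $S$, and $\langle S,X\rangle=\ell_c(\pi X)$ on $L+B$.

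**Definition 2.2** *A lift is* strictly complementary for $c$ *if $(P_c)$ and $(D_c)$ have feasible solutions with $\langle X,S\rangle=0$ and $X+S\succ0$.*

If, in addition, $X$ is the only optimal solution of $(P_c)$, then $S$ is nondegenerate [1, 22].

**Definition 2.3** *The objective $c$ has* quadratic growth *at $x\in C$ if there is $\kappa>0$ such that $\langle c,x'-x\rangle\ge\kappa\|x'-x\|^2$ for all $x'\in C$ near $x$.*

By convexity, $x$ is then the only minimizer. If $C$ is compact, the inequality holds on all of $C$ with a smaller $\kappa$. The next fact is contained in [5].

**Lemma 2.1** *If $C$ is compact, convex and semialgebraic, then a generic $c$ has quadratic growth at its minimizer.*

**Proof.** The optimal value $v(c)$ is semialgebraic, so it is $C^2$ near a generic $c$, and $x=\nabla v(c)$ is the minimizer. For $x'\in C$ and small $e$,
$$\langle c+e,x'\rangle\ge v(c+e)\ge\langle c+e,x\rangle-M\|e\|^2 .$$
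Take $e=-(x'-x)/2M$. □

It is convenient to homogenize. For a closed convex set $C$ containing no line, let $K(C)$ be the closed cone generated by $\{1\}\times C$. It is pointed. We identify affine functions on $\mathbb R^d$ with linear functions on $\mathbb R^{1+d}$.

A *homogeneous lift* of $C$ is a pair $(L,\pi)$ with $\pi(L\cap\mathbb S^n_+)=K(C)$. It is *proper* if $\pi X\neq0$ for every nonzero $X\in L\cap \mathbb S^n_+$. A matrix $S\succeq0$ *represents* an affine function $\ell$ if $\langle S,X\rangle=\ell(\pi X)$ on $L$. We call the homogeneous lift strictly complementary for $c$ if $X+S\succ0$ for some $S$ representing $\ell_c$ and some $X\in L\cap\mathbb S^n_+$ with $\pi X=(1,x)$, where $x$ is a minimizer. Setting the first coordinate of $\pi X$ equal to $1$ then gives a lift of $C$ that satisfies Definition 2.2.

**Lemma 2.2** *Let $C$ be the convex hull of finitely many compact convex sets $C_j$ with proper homogeneous lifts. Their block diagonal sum is a homogeneous lift of $C$. It is strictly complementary for $c$ if this is true for the lift of every $C_j$ that contains a minimizer of $c$ over $C$.*

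**Proof.** The first claim holds because $K(C)=\sum_jK(C_j)$. Suppose that $C_j$ contains no minimizer. Then $\ell_c(\pi_jX)>0$ for all nonzero $X\succeq0$ in $L_j$. By the separation theorem, $L_j^\perp+\pi_j^*\ell_c$ contains some $S_j\succ0$, and we take $X_j=0$. In the other blocks we use the given pairs. It remains to rescale $X$. □

## 3 Semialgebraic Sets, Sums of Squares and Stengle's Theorem

We use the following facts from [4, Chapters 2, 3, 8 and Section 9.1].

**(S1)** A semialgebraic surjection has a semialgebraic section. A semialgebraic map is locally Lipschitz on a dense, relatively open, semialgebraic subset of its domain. A nowhere dense semialgebraic subset of a semialgebraic set has smaller dimension.

**(S2)** A compact semialgebraic set is a finite disjoint union of *strata*. Each stratum is a connected analytic manifold of the form $\{h_i=0,\ g_i>0\}$, given by finitely many polynomials. Its closure is $\{h_i=0,\ g_i\ge0\}$ and is a union of strata.

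**(S3)** In (S2), the $h_i$ may be taken to generate the ideal of all polynomials vanishing on the stratum. Their gradients then span its normal space at all points of a dense, relatively open, semialgebraic subset. We call these points *regular*.

Let $Y\subset\mathbb R^N$ be the closure of one stratum, with $h_i$ as in (S3). We include $g_1=\rho^2-\|z\|^2$ among the $g_i$, with $\rho$ so large that $g_1>0$ on $Y$. Let $\mathcal G$ consist of all products of distinct $g_i$, including the empty product $1$. Let $A_k$ be the space of functions on $Y$ given by polynomials of degree at most $k$, with $A_k=\{0\}$ for $k<0$. Put $k_g:=k-\lceil\deg g/2\rceil$ and

$$T_k:=\Big\{\sum_{g\in\mathcal G}g\,\sigma_g:\ \sigma_g\text{ is a sum of squares of elements of }A_{k_g}\Big\}\subset A_{2k}.$$

Then $T_k\subset T_{k+1}$ and $T_kT_l\subset T_{k+l}$. We write $f\le_kf'$ if $f'-f\in T_k$.

Our main tool is the following case of Stengle's Positivstellensatz [25]. For the degree bound, which does not depend on the coefficients, see [16].

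**Theorem 3.1** *There is an integer $k_1$ with the following property. Let $\ell$ and $u$ be polynomials of degree at most two, with $\ell>0$ at every point of $Y$ where $u\ne0$. Then $\sigma\ell=u^{2e}+\tau$ on $Y$, for some $\sigma,\tau\in T_{k_1}$ and some integer $0\le e\le k_1$.*

**Lemma 3.1** *Let $w\in\mathbb R^N$, $r:=\|z-w\|$ and $0\le j\le k$. If a polynomial $f$ of degree at most $2k$ vanishes to order at least $2j$ at $w$, then $f\le_kMr^{2j}$ for some $M$.*

**Proof.** Let $j=0$. For monomials $a,a'$ of degree at most $k$ we have $\pm2aa'\le_ka^2+a'^2$. If $\deg a=i$, then $a^2\le_k\|z\|^{2i}\le_k\rho^{2i}$, since $\rho^{2i}-\|z\|^{2i}$ is $g_1$ times a sum of squares. This proves the case $j=0$.

In general, $f$ is a sum of terms $aa'f'$, where $a,a'$ are monomials of degree $j$ in $z-w$ and $\deg f'\le2(k-j)$. We know that $\pm f'\le_{k-j}M$. Hence
$$4aa'f'=(a+a')^2f'-(a-a')^2f'\ \le_k\ 2M(a^2+a'^2)\ \le_k\ 4Mr^{2j}.\qquad\square$$

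The next result says that a certificate of nonnegativity can be enlarged to one of maximal rank, at a fixed cost in degree. Bounding Stengle's multiplier by a constant is a device from [3]. Here it gives a uniform degree because $\ell$ is already known to lie in $T_1$.

**Proposition 3.1** *For every sufficiently large $k$, depending only on $Y$ and its description, the following hold for all affine functions $\ell\in T_1$.*

1. *If $\ell>0$ on $Y$, then for each $g\in\mathcal G$ and $p\in A_{k_g}$ there is $M$ with $gp^2\le_kM\ell$.*
2. *Suppose that $\ell(w)=0$ at a regular point $w$, and that $\ell\ge\kappa\|z-w\|^2$ on $Y$ for some $\kappa>0$. Then the same conclusion holds whenever $p(w)=0$.*

**Proof.** Constants below may depend on $\ell$ and $w$, but the degree bounds do not.

For part 1, Theorem 3.1 with $u=1$ gives $\sigma\ell=1+\tau$. By Lemma 3.1, $M-\sigma\in T_{k_1}$ for some $M$. Therefore
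$$M\ell-1=(M-\sigma)\ell+\tau\in T_{k_1+1}.$$
Lemma 3.1 also bounds $gp^2$ by a constant in the order $\le_k$, and part 1 follows.

For part 2, put $r:=\|z-w\|$. The same argument with $u=r^2$ gives, for large $k$,
$$r^{4e}\le_kM\ell,\qquad e\le k_1.\tag{1}$$
Evaluation at $w$ shows that $e\ge1$.

Since $w$ is a regular point and minimizes $\ell$, we have $\nabla\ell=\sum\lambda_i\nabla h_i(w)$ for some $\lambda_i$. The growth assumption makes the Hessian of $\ell-\sum\lambda_ih_i$ positive definite on the tangent space at $w$. So, for large $\lambda_0$, the augmented Lagrangian
$$F:=\ell-\sum\lambda_ih_i+\lambda_0\sum h_i^2$$
has $F(w)=0$, $\nabla F(w)=0$ and $\nabla^2F(w)\succ0$. It equals $\ell$ on $Y$, and its degree is bounded independently of $\ell$ and $w$.

Write $F=q+\sum_i(z_i-w_i)f_i$, where $q$ is a positive definite quadratic form in $z-w$ and each $f_i$ vanishes to order at least two at $w$. Choose $\delta>0$ with $3\delta r^2\le_1q$. We have
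$$-(z_i-w_i)f_i\ \le_k\ \delta(z_i-w_i)^2+f_i^2/4\delta ,$$
and $f_i^2\le_kMr^4$ by Lemma 3.1. Consequently,
$$2\delta r^2\ \le_k\ \ell+Mr^4.\tag{2}$$

For large $M'$, the polynomial $\delta t-Mt^2+M't^{2e}$ is nonnegative for $t\ge0$. It therefore has the form $\sigma_0(t)+t\sigma_1(t)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2e$. Substituting $t=r^2$ gives $Mr^4\le_k\delta r^2+M'r^{4e}$. Together with (1) and (2), this yields $r^2\le_kM\ell$.

Finally, if $p(w)=0$, then $gp^2$ has degree at most $2k$ and vanishes to order at least two at $w$. So $gp^2\le_kMr^2$ by Lemma 3.1. □

For planar sets we also need a theorem of Scheiderer [23].

**Theorem 3.2** *The convex hull of a compact semialgebraic set of dimension at most one is semidefinite representable.*

## 4 Main Results

We begin with a necessary condition that does not depend on the lift. The parabolic arcs in its proof are familiar from the perturbation theory of semidefinite programs [6]. Strict complementarity ensures that they reach every tangent direction of the projection.

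**Theorem 4.1** *Let $(X,S)$ be a strictly complementary pair, for some objective, in some lift of a closed convex set $C$. Put $x:=\pi X$. Then, for every $h\in T_C(x)$,*
$$\operatorname{dist}(x+th,\,C)=O(t^2)\quad\text{as }t\downarrow0 .$$

**Proof.** Restrict the lift to the range of a feasible matrix $X_0$ of maximal rank, and compress $S$ to this range. The pair remains strictly complementary, so we may assume that $X_0\succ0$. In a suitable basis,
$$X=\begin{pmatrix}X_{11}&0\\0&0\end{pmatrix},\qquad S=\begin{pmatrix}0&0\\0&S_{22}\end{pmatrix},\qquad X_{11}\succ0,\quad S_{22}\succ0 .$$
Let $\mathcal T:=\{H\in L:H_{22}\succeq0\}$. The cone $\pi\mathcal T$ contains $C-x$.

We claim that $\pi\mathcal T$ is closed. Suppose that $H^i\in\mathcal T$ and $\pi H^i\to h$. Since $\langle S_{22},H^i_{22}\rangle=\langle c,\pi H^i\rangle$, the blocks $H^i_{22}$ are bounded. Let $L_0:=\{H\in L:H_{22}=0\}$, and let $G^i$ be the component of $H^i$ in a fixed complement of $L_0$ in $L$. The $G^i$ are bounded, so a subsequence converges to some $G\in\mathcal T$. Then $h-\pi G$ lies in the subspace $\pi L_0$, and so $h\in\pi\mathcal T$.

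Thus each $h\in T_C(x)$ equals $\pi H$ for some $H\in\mathcal T$. Consider
$$X+tH+Mt^2(X_0-X)\in L+B .$$
For small $t$ its upper left block is positive definite. The Schur complement of this block is
$$tH_{22}+t^2\big(M(X_0)_{22}-H_{21}X_{11}^{-1}H_{12}\big)+O(t^3).$$
If $M$ is large, the matrix is therefore feasible for all small $t>0$. Its image is $x+th+O(t^2)$. □

For rational $p\in(1,2)$, let
$$C_p:=\{x\in\mathbb R^d:\ x\ge0,\ \|x\|_p\le1\}.$$
This set is semidefinite representable, even by second-order cones [2].

**Corollary 4.1** *If $c$ has a positive entry and a negative entry, then no lift of $C_p$ is strictly complementary for $c$.*

**Proof.** Let $c_i>0$. By Hölder's inequality the minimizer $x$ is unique, with $\|x\|_p=1$ and $x_i=0$. Since $\|x+te_i\|_p=(1+t^p)^{1/p}$, the distance from $x+te_i$ to $C_p$ has exact order $t^p$. Hence $e_i\in T_{C_p}(x)$, and the conclusion of Theorem 4.1 fails. □

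The failure can be made quantitative.

**Proposition 4.1** *Let $c$ be as in Corollary 4.1, and take any strictly feasible lift of $C_p$. There is $\kappa>0$ such that, for all small $\varepsilon>0$, $(D_c)$ has an $\varepsilon$-optimal feasible solution at distance at least $\kappa\varepsilon^{1-1/p}$ from its optimal set.*

**Proof.** Keep $i$ and $x$ as above, and fix a feasible $X$ with $\pi X=x$. Let $c(\tau)$ be $c$ with its $i$th entry replaced by $\tau$. Then $x$ is optimal for $c(\tau)$ exactly when $\tau\ge0$, and $\ell_{c(-t)}(x)=O(t^{p/(p-1)})$ as $t\downarrow 0$. So the convex set
$$\mathcal Z:=\{(\tau,S):\ S\text{ is feasible for }(D_{c(\tau)}),\ \langle S,X\rangle=0\}$$
projects onto $\{\tau\ge0\}$. Choose $(\tau_0,S_0)\in\mathcal Z$ with $S_0$ of maximal rank. Let $W$ be the space of symmetric matrices whose range lies in that of $S_0$. It contains every matrix occurring in $\mathcal Z$, and it is orthogonal to $X$.

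Let $S_t$ be optimal for $(D_{c(-t)})$, and put $\delta_t:=\operatorname{dist}(S_t,W)$. By linear algebra, $(-t,S_t)$ is within $O(\delta_t)$ of a point $(\tau',S')$ of the nonempty affine space
$$\{(\tau,S):\ S\in W\cap(L^\perp+\pi^*c(\tau))\}.$$
Then $S'+M\delta_tS_0\succeq0$, with $M$ independent of $t$. The corresponding convex combination of $(\tau',S')$ and $(\tau_0,S_0)$ lies in $\mathcal Z$. Hence $\tau'+M\delta_t\tau_0\ge0$, which gives $t=O(\delta_t)$.

Now take $(2c_i+t,S'')\in\mathcal Z$. The matrix $(S_t+S'')/2$ is feasible for $(D_c)$ and has gap $O(t^{p/(p-1)})$. Its distance from $W$, which contains the optimal set, is $\delta_t/2$. □

By Sturm's error bound [26], the system describing the dual optimal set therefore has singularity degree at least $\log_2(p/(p-1))$, in every strictly feasible lift.

We turn to the positive results. All of them rest on the next theorem.

**Theorem 4.2** *Let $C$ be a closed semidefinite representable set containing no line. There are a proper, strictly feasible, homogeneous lift of $C$ and a semialgebraic set $Z\subset\operatorname{ext}C$, nowhere dense in $\operatorname{ext}C$, with the following property. If $c$ has quadratic growth at a point $x\notin Z$, then the lift is strictly complementary for $c$, and $(P_c)$ has a unique optimal solution.*

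**Proof.** We may assume that $C$ is compact. Indeed, in suitable linear coordinates $K(C)=K(D)$ for a compact semidefinite representable set $D$. The induced projective map is semialgebraic and locally bi-Lipschitz. It sends $C$ onto a relatively open subset of $D$, and $\operatorname{ext}C$ onto a relatively open subset of $\operatorname{ext}D$. It also preserves the quadratic growth of $\ell_c$. So the theorem for $D$ implies the theorem for $C$.

*Step 1: sums of squares.* This step follows [11, 24]. Put $E:=\operatorname{ext}C$. Take a strictly feasible lift of $C$ and a semialgebraic choice of a feasible preimage $X(x)$ of each $x\in E$. For every $c$, fix an optimal solution $S_c$ of $(D_c)$. Let $P$ be the orthogonal projector onto the sum of the ranges of all $S_c$, and put
$$R(x):=(PX(x)P)^{1/2}.$$
Some finite sum of the $S_c$ is positive definite on the range of $P$, and its inner product with $X(x)$ is affine in $x$. Hence the semialgebraic map $R$ is bounded. Moreover,
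$$\ell_c(x)=\langle S_c,X(x)\rangle=\|S_c^{1/2}R(x)\|^2\qquad(x\in E).\tag{3}$$

Let $\Gamma\subset\mathbb R^N$ be the closure of the graph of $R$. It is compact and semialgebraic. We regard functions of $x$ as functions on $\Gamma$. By (3), every affine function that is nonnegative on $C$ is, on $\Gamma$, a sum of squares of affine functions of $z\in\mathbb R^N$.

*Step 2: the exceptional set.* Stratify $\Gamma$ as in (S2). Let $\Gamma_1,\dots,\Gamma_s$ be the strata that lie in the closure of no other stratum, and let $Y_j$ be the closure of $\Gamma_j$. The $Y_j$ cover $\Gamma$, and $\Gamma_j\cap Y_i=\emptyset$ for $i\neq j$. So the regular points of the $\Gamma_j$ form a dense open subset $\Gamma^\circ$ of $\Gamma$.

Let $E^\circ$ be a dense open semialgebraic subset of $E$ on which $R$ is locally Lipschitz. Define
$$Z:=E\setminus\{x\in E^\circ:\ (x,R(x))\in\Gamma^\circ\}.$$
This set is semialgebraic and closed in $E$. Suppose that it contained a nonempty set $E\cap O$ with $O$ open. Shrinking $O$, we may assume that $E\cap O\subset E^\circ$. The graph of $R$ over $E\cap O$ would then lie in the closed set $\Gamma\setminus\Gamma^\circ$, and so would the whole part of $\Gamma$ over $O$. This contradicts the density of $\Gamma^\circ$. Thus $Z$ is nowhere dense in $E$.

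*Step 3: the lift.* Apply Section 3 to each $Y_j$, with notation $A^j_k$, $T^j_k$, $\mathcal G^j$. Fix $k\ge1$ so large that Proposition 3.1 holds for every $j$ and all $k_g$ are nonnegative. Fix bases of the spaces $A^j_{k_g}$.

Let $y=(y_1,\dots,y_s)$, where $y_j$ is a linear functional on $A^j_{2k}$. Let $X(y)$ be the block diagonal matrix that has, for each $j$ and each $g\in\mathcal G^j$, a block for the bilinear form
$$(p,p')\mapsto y_j(gpp')\qquad\text{on }A^j_{k_g}.$$
Thus $X(y)\succeq0$ exactly when each $y_j$ is nonnegative on $T^j_k$. The blocks with $g=1$ determine $y$. Let $L$ be the space of all $X(y)$, and put
$$\pi X(y):=\sum_j\big(y_j(1),y_j(x_1),\dots,y_j(x_d)\big).$$

Evaluations at points of the $Y_j$ show that $\pi(L\cap\mathbb S^n_+)\supset K(C)$. By Step 1, every affine function that is nonnegative on $C$ lies in each $T^j_1$, and this gives the reverse inclusion.

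If $X(y)\succeq0$, Lemma 3.1 gives $|y_j(f)|\le M_f\,y_j(1)$ for each $f\in A^j_{2k}$. So the lift is proper. For strict feasibility, choose finitely many points of $\Gamma_j$ on which no nonzero element of $A^j_k$ vanishes identically. Let $y_j$ be the sum of the evaluations at these points. Every $g\in\mathcal G^j$ is positive there, so $X(y)\succ0$.

Suppose that an affine function $\ell$ has an expression $\ell=\sum_g g\sum_ip_{jgi}^2$ in $T_k^j$ for each $j$. Identify each $p_{jgi}$ with its coordinate vector. The matrix with blocks
$$S_{jg}:=\sum_ip_{jgi}\,p_{jgi}^{\mathsf T}\tag{4}$$
then represents $\ell$.

*Step 4: strict complementarity.* Let $c$ have quadratic growth at $x\notin Z$. Then $x\in E^\circ$, and $w:=(x,R(x))$ is a regular point of one stratum, say $\Gamma_1$. Since $R$ is bounded, and Lipschitz near $x$, we have $\|z-w\|\le M\|x'-x\|$ for every $z\in\Gamma$ lying over $x'$. Therefore
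$$\ell_c\ge\kappa\|z-w\|^2\quad\text{on }\Gamma$$
for some $\kappa>0$. So part 2 of Proposition 3.1 applies on $Y_1$, and part 1 applies on every other $Y_j$.

Let $y_1$ be evaluation at $w$, let $y_j=0$ for $j>1$, and put $X:=X(y)$. Then $\pi X=(1,x)$. The kernel $N_{jg}$ of the $(j,g)$ block of $X$ is all of $A^j_{k_g}$ if $j>1$. If $j=1$, it is $\{p:p(w)=0\}$, because $g(w)>0$. Choose a basis of each $N_{jg}$. By Proposition 3.1, for small $\varepsilon>0$,
$$\ell_c-\varepsilon\sum_{g\in\mathcal G^j}\ \sum_{p\text{ in the basis of }N_{jg}}gp^2\ \in\ T^j_k\qquad\text{for every }j .$$
By (4), $\ell_c$ is represented by a matrix $S$ whose range contains $\ker X$. Hence $X+S\succ0$.

Finally, any optimal $X(y')$ satisfies $X(y')S=0$. So $y'_j=0$ for $j>1$, and $y'_1(pp')=0$ whenever $p,p'\in A^1_k$ and $p(w)=0$. It follows that $y'_1(pp')=p(w)p'(w)y'_1(1)$ for all $p,p'\in A^1_k$. Thus $y'$ is a multiple of $y$, which proves uniqueness. □

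**Corollary 4.2** *Let a semidefinite representable set $C$ be the convex hull of a compact semialgebraic $C^1$ submanifold without boundary. Then $C$ has a lift that is strictly complementary for generic $c$. In particular, this holds for every semidefinite representable convex body with $C^1$ boundary.*

**Proof.** Let the manifold have dimension $m$. It contains $\operatorname{ext}C$, so $\dim Z<m$. An objective minimized at a point of $Z$ is normal to the manifold there. Such objectives form a semialgebraic set of dimension at most $\dim Z+d-m<d$. Now apply Lemma 2.1 and Theorem 4.2. □

In the plane, the obstruction in Theorem 4.1 is the only one. A *corner* of a planar convex body is a boundary point with more than one supporting line. A semialgebraic body has finitely many corners, and its boundary is analytic away from finitely many points.

**Theorem 4.3** *A compact convex semialgebraic set $C\subset\mathbb R^2$ with nonempty interior has a lift that is strictly complementary for generic $c$ if and only if the curvature of its boundary is bounded near every corner.*

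**Proof.** After a Euclidean motion, a short boundary arc leaving a corner has the form $J=\{(t,f(t)):0\le t\le\delta\}$. Here either $f=0$, or $f$ is a convergent Puiseux series $\kappa t^q+\cdots$ with $\kappa>0$ and $q>1$. The curvature is unbounded exactly when $f\neq0$ and $q<2$.

In that case $(1,0)\in T_C(0)$, and the distance from $(t,0)$ to $C$ has exact order $t^q$. By Theorem 4.1, no lift is strictly complementary for an objective whose only minimizer is this corner. These objectives contain an open set, which proves necessity.

For sufficiency, we first construct a lift of $\operatorname{conv}J$ when $q\ge2$ and $\delta$ is small. Put $\varphi(t):=f(t)/t$, so that $\varphi'>0$ on $(0,\delta]$. The tangent line at $a\in(0,\delta]$ gives the linear function
$$\lambda_a(x_0,x_1,x_2):=x_2-f'(a)x_1+\beta_ax_0,\qquad\beta_a:=a^2\varphi'(a)>0 .$$
A direct calculation shows that
$$\lambda_a(1,t,f(t))=\varphi'(a)(t-a)^2+t\big[\varphi(t)-\varphi(a)-\varphi'(a)(t-a)\big].$$
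If $q>2$, then $\varphi$ is convex, and we put $\gamma:=1$. If $q=2$, then $\varphi'$ is bounded away from zero and $\varphi''(t)=O(t^{\gamma-1})$ for some $\gamma\in(0,1]$. Write $\mu:=\max\{t,a\}$. In both cases, Taylor's formula with integral remainder gives
$$\lambda_a(1,t,f(t))\ge\varphi'(a)(t-a)^2\,(1-Mt\mu^{\gamma-1}).$$

Fix a rational $\alpha\in(0,\gamma)$ and put $s(t):=t-t^{1+\alpha}$. This function is increasing on $[0,\delta]$. For $t\neq a$,
$$1-\frac{s(t)}{s(a)}=\Big(1-\frac ta\Big)\theta,\qquad\theta:=1-\frac{t\,(a^\alpha-t^\alpha)}{(a-t)(1-a^\alpha)},\qquad0\le\theta\le1-\alpha t\mu^{\alpha-1}.$$
Since $\theta^2\le\theta$ and $\alpha<\gamma$, for small $\delta$ we obtain
$$\lambda_a(1,t,f(t))-\beta_a\Big(1-\frac{s(t)}{s(a)}\Big)^2\ \ge\ \frac\alpha2\,\varphi'(a)\,t\,(t-a)^2.\tag{5}$$

The curve $\eta(t):=(t/s(t),\,f(t)/s(t),\,s(t))$ extends continuously to $t=0$. Its convex hull $D$ is semidefinite representable by Theorem 3.2. Give $D$ the lift of Theorem 4.2, and consider the system
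$$\begin{pmatrix}x_0&\sigma\\\sigma&\tau\end{pmatrix}\succeq0,\qquad(\sigma,x_1,x_2,\tau)\in K(D).\tag{6}$$
Its projection to $(x_0,x_1,x_2)$ contains $\{1\}\times J$: take $\sigma=s(t)$ and $\tau=s(t)^2$. Next, write
$$\lambda_a=\beta_a\Big(x_0-\frac{2\sigma}{s(a)}+\frac{\tau}{s(a)^2}\Big)+m_a(\sigma,x_1,x_2,\tau),\tag{7}$$
with $m_a$ linear. Then $m_a(1,\eta(a))=0$, and (5) gives $m_a(1,\eta(t))\ge\frac\alpha2\varphi'(a)(t-a)^2$. As $\eta$ is bounded, and Lipschitz near $a$, the function $m_a$ has quadratic growth on $D$ at $\eta(a)$.

So (6) implies $\lambda_a\ge0$ for all $a$. It also implies $x_0\ge0$ and the chord inequality $x_2\le\varphi(\delta)x_1$. These inequalities describe $K(\operatorname{conv}J)$, and hence (6) is a homogeneous lift of $\operatorname{conv}J$. It is proper, since $x_0=0$ forces $\sigma=0$, and then all variables vanish.

This lift is strictly complementary in the following two situations.

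* For all but finitely many $a$, the point $\eta(a)$ is outside the exceptional set of $D$. Then (7) gives a strictly complementary pair for $\lambda_a$. In the $2\times2$ block, the primal and dual matrices have rank one and orthogonal ranges.
* Suppose that $c$ is positive on $T_C(0)\setminus\{0\}$. For small $\varepsilon>0$, the function $c_1x_1+c_2x_2-\varepsilon\tau$ is positive on $K(D)\setminus\{0\}$. As in Lemma 2.2, it has a positive definite representation. The $2\times2$ blocks $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,\varepsilon)$ complete a strictly complementary pair.

Now choose such an arc $J$ on each curved side of each corner. Let $E_0$ be the closure of the set of extreme points that are not corners and lie on none of these arcs. It contains no corner. The body $C$ is the convex hull of the corners, the sets $\operatorname{conv}J$, and $\operatorname{conv}E_0$. Lift each corner by a $1\times1$ block, and each $\operatorname{conv}J$ by (6). If $E_0$ is nonempty, lift its convex hull by Theorems 3.2 and 4.2.

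Apart from the corners, these lifts have only finitely many exceptional points, and each of them is a minimizer over $C$ for just one ray of objectives. At a corner, only the two boundary rays of the normal cone are excluded. Lemmas 2.1 and 2.2 finish the proof. □

We now allow the right-hand side to vary as well. Let $\Omega\subset\mathbb R^m\times\mathbb R^d$, where $m\ge0$ and $d\ge1$, and let $\Omega_b:=\{x:(b,x)\in\Omega\}$. Consider the family
$$(Q_{b,c})\qquad\phi(b,c):=\inf\{\langle c,x\rangle:\ x\in\Omega_b\}.$$
Problems in conic form correspond to $\Omega=\{(Ax,x):x\in K\}$, and a fixed feasible set corresponds to $m=0$. Define
$$\widehat\Omega:=\{(b,v,t):\ v\in\Omega_b+U,\ t\ge\|b\|^2\}.$$
A lift $(L,B,\pi)$ of $\widehat\Omega$, with $\pi=(\pi_1,\pi_2,\pi_3)$, gives the semidefinite programs
$$(P_{b,c})\qquad\inf\ \langle c,\pi_2X\rangle+\pi_3X,\qquad X\in(L+B)\cap\mathbb S^n_+,\quad\pi_1X=b .$$

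**Theorem 4.4** *Let $\Omega$ be closed and semidefinite representable, and suppose that no $\Omega_b$ contains a line. Then $\widehat\Omega$ has a strictly feasible lift with the following properties.*

1. *For every $b$ and every $c\ne0$, the optimal value of $(P_{b,c})$ is $\phi(b,c)-\|c\|+\|b\|^2$. The optimal solutions of $(Q_{b,c})$ are exactly the points $\pi_2X+c/\|c\|$ with $X$ optimal for $(P_{b,c})$.*
2. *For generic $(b,c)$, if $\phi(b,c)$ is finite, then $(P_{b,c})$ has a unique optimal solution. This solution forms a strictly complementary pair with a nondegenerate dual solution.*

**Proof.** The set $\widehat\Omega$ is closed, semidefinite representable and line-free. Take the lift and the set $Z$ of Theorem 4.2. Part 1 holds because $u:=-c/\|c\|$ is the only minimizer of $c$ over $U$.

For part 2, note that $\phi$ is semialgebraic. After discarding a set of lower dimension, we may assume that $c\ne0$ and that $\phi$ is finite and $C^2$ near $(b,c)$. Then $x:=\nabla_c\phi(b,c)$ is the only solution of $(Q_{b,c})$. Put
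$$\hat x:=(b,\ x+u,\ \|b\|^2),\qquad\hat c:=(-\nabla_b\phi(b,c)-2b,\ c,\ 1).$$

We first show that $\hat c$ has quadratic growth at $\hat x$. Let $\hat x'=(b',x'+u',t')\in\widehat\Omega$, with $x'\in\Omega_{b'}$ and $u'\in U$. Then
$$\Delta:=\langle\hat c,\hat x'-\hat x\rangle=\Delta_0+\big(\langle c,u'\rangle+\|c\|\big)+\big(t'-\|b'\|^2\big)+\|b'-b\|^2,$$
where $\Delta_0:=\langle c,x'\rangle-\phi(b,c)-\langle\nabla_b\phi(b,c),b'-b\rangle$. We have $\Delta_0\ge0$ because $\phi$ is convex in $b$. The second term is at least $\|c\|\,\|u'-u\|^2/2$, and the last two are nonnegative. So, for small $\Delta$, the differences $b'-b$, $u'-u$ and $t'-\|b\|^2$ are all $O(\sqrt\Delta)$.

For small $e$, the inequality $\langle c+e,x'\rangle\ge\phi(b',c+e)$ and Taylor's formula give
$$\Delta_0\ge-\langle e,x'-x\rangle-M\|b'-b\|^2-M\|e\|^2 .$$
If $\Delta>0$, take $e$ of length $\sqrt\Delta$ opposite to $x'-x$. This yields $\|x'-x\|=O(\sqrt\Delta)$. If $\Delta=0$, then $x'$ solves $(Q_{b,c})$, so $x'=x$. This proves quadratic growth.

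Next we show that $\hat x\notin Z$ for generic $(b,c)$. Every extreme point $(b,v,t)$ of $\widehat\Omega$ has $t=\|b\|^2$ and $v$ on the boundary of $\Omega_b+U$. Hence $\dim\operatorname{ext}\widehat\Omega\le m+d-1$, and so $\dim Z\le m+d-2$. The point $\hat x$ determines $b$. It also determines the ray of $c$, since $\Omega_b+U$ has only one supporting hyperplane at each boundary point. So the data with $\hat x\in Z$ form a semialgebraic set of dimension at most $m+d-1$.

For the remaining data, Theorem 4.2 gives a strictly complementary pair $(X,S)$ for $\hat c$, in which $X$ is the unique optimal solution. We have $\pi_1X=b$. On the affine space $\pi_1X=b$, the objective $\hat c$ differs from that of $(P_{b,c})$ by a constant. Hence $(X,S)$ is a strictly complementary pair for $(P_{b,c})$, and $X$ is its only optimal solution. Consequently, $S$ is nondegenerate. □

**Remark 4.1** *The set $C_p+U$ has a lift that is strictly complementary for generic objectives, although $C_p$ has none. Such a lift cannot be the block diagonal sum of a lift of $C_p$ and a lift of $U$, since its first block would contradict Corollary 4.1.*

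**Remark 4.2** *The size of our lifts is governed by the degree bound in Theorem 3.1, and we do not know whether polynomial size is possible. We also do not prove primal nondegeneracy: the dual solutions constructed above need not be unique. A characterization like Theorem 4.3 in dimension three or more is left open.*

**Remark 4.3** *Genericity refers throughout to the whole data space of the family considered. Strict complementarity for particular combinatorial objectives is a different question; see [7].*
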